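# On the Value of Coordination in Selecting Replay Memories for Continual Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In replay-based continual federated learning, each of $N$ clients replaces its past data by a small buffer. The resulting bias in the memory gradient persists throughout training. We ask how much of it can be removed if the clients exchange a few bits before discarding their data. We consider a class of smooth, possibly non-convex losses in $d$ parameters that includes least squares, logistic regression and phase retrieval. With $m_0$ stored examples and $Q$ bits per client, the optimal worst-case bias is, up to absolute constants,

$$\sqrt{\frac{\min\{1,d/k\}}{Nm_0}},\qquad k=\min\{Nm_0,\ m_0+Q\},$$

provided $d$ exceeds a constant and $k\le 2^{d/2}$. Thus $t$ bits per stored example make about $t$ buffers act as one. The rate is attained by *Sketch-Coordinated Reflection Sampling* (SCoRS), which contacts each client once and transmits no examples. The lower bound holds for every interactive protocol, even with identically distributed clients.

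## 1 INTRODUCTION

In continual federated learning (CFL), clients train a common model on a sequence of tasks and cannot keep all the data they have seen. Episodic replay limits forgetting by storing a few past examples at each client (Dupuy et al., 2023). The C-FLAG method of Keshri et al. (2025) aggregates the gradients on these buffers in every round. Its analysis isolates the *average bias* $b(x)$, the difference between this aggregate and the gradient on all past data.

For uniformly sampled buffers, $b(x)$ has mean zero at each fixed $x$. However, the buffers are drawn once and the iterates depend on them, so the bias does not average out during training. It has to be controlled when the buffers are chosen.

Consider a network of cameras, each about to delete most of a day's footage. If one camera's buffer over-represents night scenes, another could compensate, since only the aggregate matters. Yet the cameras cannot share footage, and their errors must cancel at every model that a future task may lead to. Coordinated selection has been tried empirically (Good et al., 2023). This suggests a basic question: *how much must the clients communicate for their $N$ buffers to be as good as one centrally chosen buffer of $N$ times the size?*

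**Contributions:** We determine the trade-off between bias, memory and communication, summarized in Table 1.

- We propose SCoRS and bound its bias uniformly over the parameter domain. The bound has no logarithmic factors. It does not depend on the amount of past data, the size of an example, or the heterogeneity of the clients.
- We prove a matching lower bound that allows any number of rounds, unlimited downlink and signed weights. Over a wide range of parameters, it already holds for least squares.
- We introduce a one-pass sampling rule with non-negative weights whose error is exactly a difference of two Gaussian vectors. This identity is what lets us sketch and quantize the error at constant cost.

*Table 1: Order of the squared bias when $m_0\ge d$.*

| Selection rule | Communication per client | Squared bias |
|---|---|---|
| Uniform sampling | none | $1/(Nm_0)$ |
| Local discrepancy coresets | none | $d/(Nm_0^2)$ |
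| Central discrepancy coreset | the data | $d/(Nm_0)^2$ |
| SCoRS, and the lower bound | $Q$ bits | $d\big/\big(Nm_0^2\min\{N,1+Q/m_0\}\big)$ |

The first three rows follow from known methods. To our knowledge, the last is the first characterization of what communication buys in replay selection.

## 2 PROBLEM FORMULATION

Client $i\in[N]$ holds past data $\mathcal P^i=\{z_{i1},\dots,z_{in_i}\}$, and an upper bound on the $n_i$ is public. The loss on the past tasks is

$$f(x)=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}\ell(x;z_{ij}),\qquad x\in\mathcal X,$$

where $\mathcal X$ is the unit ball of $\mathbb R^d$. The client chooses weights $w_{ij}\ge0$ and stores $\mathcal M^i=\{z_{ij}:w_{ij}\ne0\}$. The memory loss and the average bias are

$$f^\dagger(x)=\frac1N\sum_{i,j}w_{ij}\,\ell(x;z_{ij}),\qquad b(x)=\nabla f^\dagger(x)-\nabla f(x).$$

Given a current task $g$ and a weight $\pi\in(0,1)$, the learner wants a stationary point of $h=\pi f+(1-\pi)g$. It can only train on $h^\dagger=\pi f^\dagger+(1-\pi)g$. At a stationary point of $h^\dagger$ we have $\|\nabla h(x)\|=\pi\|b(x)\|$, and a linear term in $g$ can make any $x$ stationary. Hence $\pi\sup_{\mathcal X}\|b\|$ is exactly the worst-case error that remains after training has converged.

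An **$(m_0,Q)$-protocol**, with $m_0\ge1$ and $Q\ge0$, chooses the weights by exchanging prefix-free binary messages between the clients and a server. It may use shared and private randomness and any number of rounds. On every dataset, each client stores at most $m_0$ examples and exchanges at most $Q$ bits, both in expectation. Corollary 4 also treats a hard cap on memory. We write

$$k=\min\{Nm_0,\ m_0+Q\},\qquad \varepsilon_*=\sqrt{\frac{\min\{1,d/k\}}{Nm_0}}.$$

Throughout, $c$ and $C$ denote positive absolute constants.

We consider losses of the form

$$\ell(x;z)=\langle\phi(z),\Psi(x)\rangle, \tag{1}$$

where $\phi$ and $\Psi$ are known maps into the Hilbert space $\mathcal H$ of square-summable sequences. With $\phi_{ij}=\phi(z_{ij})$,

$$b(x)=D\Psi(x)^*e,\qquad e=\frac1N\sum_{i,j}\Big(w_{ij}-\frac1{n_i}\Big)\phi_{ij}. \tag{2}$$

## 3 SCoRS ALGORITHM

SCoRS records its selection error inside a Gaussian state vector. The basic operation takes a state $Y$, a direction $u\neq0$ and a weight $w>0$. The step $\texttt{Reflect}(Y,u,w)$ computes $\tilde w=w-2\langle Y,u\rangle/\|u\|^2$ and sets

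$$w'=\begin{cases}\tilde w&\text{with probability }\big(1-e^{-w\tilde w\|u\|^2/2}\big)_+,\\ 0&\text{otherwise,}\end{cases}\qquad Y'=Y+(w'-w)u. \tag{3}$$

Dropping the example translates the state by $-wu$. Keeping it reflects the state across $u^\perp$.

The state has three blocks. The first tracks a random sketch of the error of all clients, and is relayed through the server as a *token*. The second tracks the client's own error, and the third tracks its individual weight changes. The last two blocks never leave the client.

Vectors are transmitted by a dithered quantizer $\texttt{Send}(v,\eta)$, which delivers $v+\eta\zeta$ with $\zeta$ exactly standard Gaussian (Lemma 7).

The buffers shrink over stages $\tau=\bar\tau,\dots,0$, with target sizes and sketch dimensions

$$m_\tau=2^\tau m_0,\qquad r_\tau=\lfloor 2^{-\tau/2}Q/30\rfloor .$$

Here $\bar\tau\ge0$ is any integer with $2m_{\bar\tau}\ge\max_i n_i$. An example is *alive* while its weight is positive.

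**Algorithm 1: SCoRS.** Initialize $w_{ij}=1/n_i$. For $\tau=\bar\tau,\dots,0$, put $m=m_\tau$ and $r=r_\tau$, and do the following with fresh randomness.

1. Draw a shared sketch $S:\mathcal H\to\mathbb R^r$ with independent $\mathcal N(0,1/r)$ entries. Set $\eta^2=1/(mr)$ and $\nu_i^2=2/m^2+i\eta^2$.
2. The server draws the token $v_1\sim\mathcal N(0,\nu_1^2I_r)$.
3. For $i=1,\dots,N$:
   - Client $i$ receives $\tilde v_i=\texttt{Send}(v_i,\nu_i)$ and sets $Y^{(1)}=\tilde v_i/(\sqrt2\nu_i)$.
   - It draws standard Gaussians $Y^{(2)}$ on the span of its alive features and $Y^{(3)}$ with one coordinate per alive example. It sets $Y=(Y^{(1)},Y^{(2)},Y^{(3)})$.
   - For each alive $j$ in turn, it updates $(Y,w_{ij})$ by $\texttt{Reflect}(Y,u_{ij},w_{ij})$, where
   $$u_{ij}=\big(\sqrt2\,S\phi_{ij}/\nu_i,\ \ m\phi_{ij},\ \ m\mathbf 1_j\big)$$
   and $\mathbf 1_j$ is the $j$-th coordinate vector. Let $\delta_{ij}$ be the change in $w_{ij}$.
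   - It computes $\Delta_i=\sum_j\delta_{ij}S\phi_{ij}$. The server sets $v_{i+1}=v_i+\texttt{Send}(\Delta_i,\eta)$.

If $r=0$, the first block and all messages are omitted. A client needs only the tokens left by earlier clients, so it can run all its stages during a single contact with the server.

## 4 BIAS ANALYSIS

We now bound the bias of SCoRS. All proofs are in the supplementary material.

**Assumption 1** (Bounded features). $\|\phi(z)\|\le1$ for all $z$.

**Assumption 2** (Smoothness). For $x,x'\in\mathcal X$, $\|D\Psi(x)\|\le1$ and $\|D\Psi(x)-D\Psi(x')\|\le\|x-x'\|$ in operator norm.

For example, let $\ell(x;a,y)=\sum_{p\ge1}c_p(y)\langle a,x\rangle^p$, where $\|a\|\le1$, $|c_p(y)|\le\bar c_p$ and $\sum_p p^4\bar c_p\le1$. Both assumptions hold with

$$\phi(a,y)=\big(p\,c_p(y)\,\bar c_p^{-1/2}a^{\otimes p}\big)_p,\qquad \Psi(x)=\big(p^{-1}\bar c_p^{1/2}x^{\otimes p}\big)_p,$$

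where terms with $\bar c_p=0$ are omitted. Up to scaling and additive constants, this covers least squares and logistic regression with bounded labels. It also covers the non-convex phase retrieval and squared sigmoid losses.

The first lemma shows that the reflection step thins the data without changing the law of the state.

**Lemma 1.** *Fix $u$ and $w$, and let $Y$ be standard Gaussian. Then the output of (3) satisfies*

$$Y'\sim\mathcal N(0,I),\qquad w'\ge0,\qquad \mathbb E w'=w,\qquad \Pr(w'>0)\le w\|u\|/\sqrt{2\pi}.$$

After any number of steps, the accumulated error $\sum_j(w_j'-w_j)u_j$ equals the final state minus the initial state. Both are standard Gaussian, although they are dependent. The next lemma shows that this structure survives communication.

**Lemma 2.** *Fix a stage, and condition on its sketch and on the weights entering it. Then $v_i\sim\mathcal N(0,\nu_i^2I)$ for all $i\le N+1$. Moreover, the second and third blocks of the final states of all $N$ clients are jointly standard Gaussian.*

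For a subset $\mathcal T$ of the unit ball of $\mathcal H$, define

$$\|v\|_{\mathcal T}=\sup_{\psi\in\mathcal T}|\langle\psi,v\rangle|,\qquad \omega(\mathcal T)=\sup_V\ \mathbb E\|G_V\|_{\mathcal T}.$$

Here $V$ ranges over finite-dimensional subspaces and $G_V$ is standard Gaussian on $V$. Thus $\omega(\mathcal T)$ is the Gaussian width of $\mathcal T$.

**Theorem 3.** *Under Assumption 1, SCoRS is an $(m_0,Q)$-protocol with $\mathbb Ew_{ij}=1/n_i$. For every dataset and every $\mathcal T$,*

$$\mathbb E\|e\|_{\mathcal T}\le\frac{C}{\sqrt{Nm_0}}\min\Big\{1,\frac{\omega(\mathcal T)}{\sqrt k}\Big\}.$$

The algorithm does not need to know $\mathcal T$, and its sketch does not depend on the data. The clients therefore spend no bits agreeing on which directions matter. Applying the theorem to gradient evaluations gives our main upper bound.

**Corollary 4.** *Under Assumptions 1 and 2, SCoRS satisfies*

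$$\mathbb E\sup_{x\in\mathcal X}\|b(x)\|\le C\varepsilon_*.$$

*If $m_0\ge C\log(2N)$, a variant achieves the same bound with $|\mathcal M^i|\le m_0$ surely.*

Since the bound is uniform, it holds along any training trajectory in $\mathcal X$, however that trajectory depends on the buffers.

The analysis of C-FLAG also uses a relative bound of the form $\|b(x)\|^2\le\rho^2\|\nabla f(x)\|^2$, which rests there on assumptions about the buffers. Our buffers provide such a bound after centering.

**Corollary 5.** *Suppose in addition that $D^2\Psi$ is 1-Lipschitz on $\mathcal X$. Suppose that $\nabla f(x_*)=0$ for some $x_*\in\mathcal X$ and that $\|\nabla f(x)\|\ge\mu\|x-x_*\|$ on $\mathcal X$. Then there is a random variable $\rho$ with $\mathbb E\rho\le C\varepsilon_*/\mu$ such that*

$$\|\nabla f^\dagger(x)-\nabla f^\dagger(x_*)-\nabla f(x)\|\le\rho\,\|\nabla f(x)\|\qquad\text{for all }x\in\mathcal X.$$

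## 5 SCoRS: OPTIMALITY

We next show that no protocol improves on Corollary 4 by more than a constant, even at a single point fixed in advance.

**Theorem 6.** *There is an absolute constant $d_0$ such that the following holds whenever $d\ge d_0$ and $k\le2^{d/2}$. There is a loss satisfying Assumptions 1 and 2 such that, for every $(m_0,Q)$-protocol, some dataset and some fixed $x\in\mathcal X$ satisfy*

$$\mathbb E\|b(x)\|\ge c\,\varepsilon_*.$$

*This remains true if the weights may be negative, the server's messages are free, and both budgets hold only on average over the clients. If $k\le c\,d\min\{d,m_0\}$, the loss can be taken to be $\frac12\langle a,x\rangle^2$ with $\|a\|\le1$.*

The hard instance divides each client's data into about $1+k/d$ groups, each of which determines the gradient at its own point of $\mathcal X$. In a typical group, the discarded examples leave an error that the stored ones cannot span. The transcript reveals too little about this error for other clients to cancel it.

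Together, the two bounds have three consequences.

1. If $k\le d$, uniform sampling is already optimal.
2. Sending at most $m_0$ bits improves the bias by at most a constant factor.
3. If $m_0\ge d$, the buffers match a central buffer of size $Nm_0$, up to constants, exactly when $m_0+Q\gtrsim Nm_0$. For large $N$, each client must send on the order of one bit for every example stored in the whole system.

## 6 RELATED WORKS AND DISCUSSIONS

**Memory selection in CFL:** The buffers and the average bias are those of Keshri et al. (2025), except that we allow weighted examples. Good et al. (2023) coordinate gradient-based replay selection through the server and evaluate it empirically. Witzemann et al. (2026) study federated coreset construction for memory banks. Our results identify the best worst-case gradient bias that coordination can deliver.

**Discrepancy and thinning:** Central coresets with error of order $\sqrt d/s$ from $s$ points, in some cases up to logarithms, are due to Karnin and Liberty (2019) and Phillips and Tai (2020). The tensor representation in Section 4 follows the former. Sub-Gaussian halving (Bansal et al., 2018; Alweiss et al., 2021; Dwivedi and Mackey, 2024), run independently at each client, gives the second row of Table 1 up to logarithms.

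**Origins of the ingredients:** Balancing vectors by a walk that preserves a Gaussian law is an idea of Liu, Sah and Sawhney (2022). Our step (3) is the reflection maximal coupling of two shifted Gaussians (see Bou-Rabee et al., 2020), read as a rule for sampling and weighting. Appending coordinate vectors follows Harshaw et al. (2024). Lemma 8 adapts the range-finder analysis of Halko et al. (2011). Quantization with exactly Gaussian error is known (see Hegazy and Li, 2022). The lower bound uses standard tools of information complexity (Bar-Yossef et al., 2004).

**Comparison with distributed balancing:** The closest work is that of Huang and Yi (2014), who relate the communication needed for distributed $\varepsilon$-approximations to discrepancy and obtain a $\sqrt N$ saving from randomization. There, the coordinator must end up holding the summary. Here the summary stays with the clients, so memory and communication are separate resources. Cooper et al. (2023) coordinate example orders by balancing per-example gradients at a server. In SCoRS, the message length is independent of the number and size of the examples.

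## 7 CONCLUSIONS AND FUTURE WORK

We determined, up to constants, the smallest bias that federated replay memories can have under given memory and communication budgets. One sequential pass with a sketched Gaussian token is optimal among all interactive protocols.

The results are theoretical and have several limitations. SCoRS uses shared randomness and exact arithmetic, and its communication is bounded in expectation. We make no running-time claim for infinite-dimensional features. The representation (1) does not cover every smooth loss under our normalization, and particular models can have smaller bias than the worst case. It remains open whether a constant number of parallel rounds can achieve the same trade-off.

# Supplementary Material

## A PROOFS AND EXTENDED DISCUSSIONS

Each sketch is applied only to a finite-dimensional space that is independent of it, so all series defining $S\phi$ converge almost surely. We use the following standard facts.

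**(F1)** If $G$ is a finite-dimensional standard Gaussian and $M$ is a linear map into $\mathcal H$, then $\mathbb E\|MG\|_{\mathcal T}\le\|M\|\,\omega(\mathcal T)$. Indeed, for $V=\operatorname{range}(M)$, the vector $\|M\|G_V$ has the law of $MG$ plus an independent centered Gaussian, and Jensen's inequality applies.

**(F2)** Let $G$ have $r$ rows and independent standard Gaussian entries. For fixed $M$, $\mathbb E\|GM\|\le\|M\|_F+\sqrt r\|M\|$. If $G$ has $p$ columns with $2\le p\le r-2$, its pseudoinverse satisfies $\mathbb E\|G^+\|\le 3\sqrt r/(r-p)$ (Halko et al., 2011, Propositions 10.1 and 10.2).

**(F3)** There is an absolute $c_0\in(0,1)$ with the following property. If $1\le q\le c_0s$, a matrix with $2q$ independent columns uniform on $\{\pm s^{-1/2}\}^s$ has least singular value at least $1/2$, except with probability at most $2^{-c_0s}$. This follows from Vershynin (2018, Theorem 4.6.1).

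**(F4)** Independent symmetric Euclidean random vectors satisfy $\mathbb E\|\sum_iX_i\|\ge2^{-1/2}\,\mathbb E(\sum_i\|X_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994).

### A.1 Essential Lemmas and Proofs

**Lemma 7.** *For a random $v\in\mathbb R^r$, $\texttt{Send}(v,\eta)$ can be implemented with at most $3r+\sqrt r\,\mathbb E\|v\|/(2\eta)$ expected bits. Its noise $\zeta$ is standard Gaussian and independent of $v$ and of all earlier randomness.*

*Proof.* Treat each coordinate $v_l$ independently. Draw shared independent variables $R\sim\chi_3$ and $U\sim\mathrm{Unif}[-\frac12,\frac12]$. Send the integer $J$ nearest to $v_l/(2\eta R)+U$, and decode it as $2\eta R(J-U)$.

Given $R$ and everything earlier, the error is uniform on $[-\eta R,\eta R]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Averaging over $R$ therefore gives the law $\mathcal N(0,\eta^2)$.

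A sign bit and a unary code use $|J|+2\le3+|v_l|/(2\eta R)$ bits. The claim follows from $\mathbb E R^{-1}=\sqrt{2/\pi}\le1$ and $\|v\|_1\le\sqrt r\|v\|$. ∎

**Lemma 8.** *Let $Z:\mathbb R^n\to\mathcal H$ be fixed, and let $S$ be a sketch with $r\ge0$ rows. There is a linear map $A:\mathbb R^r\to\mathcal H$, depending only on $Z$ and $S$, such that*

$$\mathbb E\|A\|\le C,\qquad \mathbb E\|Z-ASZ\|\le C\|Z\|_F/\sqrt{r+1}.$$

*Proof.* If $r<8$, take $A=0$. Otherwise put $p=\lfloor r/2\rfloor$. Let the orthonormal columns of $V$ be $p$ leading left singular vectors of $Z$, completed arbitrarily if the rank is smaller. Then $Z_\perp=(I-VV^*)Z$ satisfies $\|Z_\perp\|\le\|Z\|_F/\sqrt{p+1}$.

Set $A=V(SV)^+$. By (F2), $\mathbb E\|A\|\le6$. Almost surely $ASV=V$, so

$$Z-ASZ=Z_\perp-ASZ_\perp.$$

The ranges of $V$ and $Z_\perp$ are orthogonal, so $A$ and $SZ_\perp$ are independent. By (F2), $\mathbb E\|SZ_\perp\|\le\|Z_\perp\|+\|Z\|_F/\sqrt r$, which gives the result. ∎

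### A.2 Proofs of the Upper Bounds

**Proof of Lemma 1.** The component of $Y$ orthogonal to $u$ is neither used nor changed. Let $y=\langle Y,u\rangle/\|u\|$ and $\lambda=w\|u\|$, and let $\gamma$ be the standard normal density. Since $w\tilde w\|u\|^2=(y-\lambda)^2-y^2$, the example is dropped with probability $\min\{1,\gamma(y-\lambda)/\gamma(y)\}$.

On dropping, $y'=y-\lambda$. This case contributes density $\min\{\gamma(t+\lambda),\gamma(t)\}$ at $y'=t$. On keeping, $y'=-y$, which contributes $(\gamma(t)-\gamma(t+\lambda))_+$. The two contributions sum to $\gamma(t)$, so $Y'$ is standard Gaussian.

Taking expectations in $Y'=Y+(w'-w)u$ gives $\mathbb Ew'=w$. Keeping is possible only if $\tilde w>0$. Its probability is

$$\int(\gamma(y)-\gamma(y-\lambda))_+\,dy=\int_{-\lambda/2}^{\lambda/2}\gamma(y)\,dy\le\frac{\lambda}{\sqrt{2\pi}}.\qquad∎$$

**Proof of Lemma 2.** If $r=0$, the clients act independently and Lemma 1 suffices. Otherwise let $O_i$ collect the final second and third blocks of clients $1,\dots,i-1$. We show by induction that $O_i$ is standard Gaussian and independent of $v_i\sim\mathcal N(0,\nu_i^2I)$. This is clear for $i=1$.

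Write $\tilde v_i=v_i+\nu_i\zeta_i$ and $v_i^\perp=(v_i-\nu_i\zeta_i)/2$. By Lemma 7, the vectors $\tilde v_i$, $v_i^\perp$ and $O_i$ are independent Gaussians, and $v_i^\perp$ has covariance $\nu_i^2I/2$.

Client $i$ thus starts from a standard Gaussian state. Its directions and input weights are fixed by the conditioning, so its final state $Y_{\rm end}$ is standard Gaussian by Lemma 1. This state depends only on $\tilde v_i$ and fresh randomness, so it is independent of $(v_i^\perp,O_i)$.

Now $v_i=v_i^\perp+\tilde v_i/2$, and the first block changes by $\sqrt2\Delta_i/\nu_i$. Hence

$$v_i+\Delta_i=v_i^\perp+\frac{\nu_i}{\sqrt2}Y^{(1)}_{\rm end}.$$

This vector has law $\mathcal N(0,\nu_i^2I)$ and is independent of the standard Gaussian $O_{i+1}$. The independent uplink noise $\eta\zeta_i'$ raises its variance to $\nu_{i+1}^2$. ∎

**Proof of Theorem 3.** Lemma 1 gives $\mathbb Ew_{ij}=1/n_i$ at every stage. Fix a stage $\tau$, and write $m=m_\tau$, $r=r_\tau$ and $\omega=\omega(\mathcal T)$.

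*Memory.* Since $\nu_i^2\ge2/m^2$, we have $\|u_{ij}\|^2\le m^2(\|S\phi_{ij}\|^2+2)$. The sketch is independent of the entering weights, and $\mathbb E\|S\phi_{ij}\|^2\le1$. By Lemma 1, each client leaves the stage with at most $\sqrt{3/(2\pi)}\,m\le m$ examples in expectation. Consequently it enters each stage with at most $2m$ in expectation, and finishes with at most $m_0$.

*Identities.* Let $Z$ have as its columns the features alive on entry, over all clients, and let $\delta=(\delta_{ij})$. The stage adds $e_\tau=Z\delta/N$ to $e$, and $\mathbb E\|Z\|_F\le\sqrt{2Nm}$. Telescoping the updates gives

$$SZ\delta=v_{N+1}-v_1-\eta\sum_i\zeta_i', \tag{4}$$

$$Z\delta=\frac1m\sum_i\big(Y^{(2)}_{i,\rm end}-Y^{(2)}_{i,\rm start}\big), \tag{5}$$

$$\delta=\frac1m\big(Y^{(3)}_{\rm end}-Y^{(3)}_{\rm start}\big), \tag{6}$$

where (6) stacks the blocks of all clients.

Condition on $S$ and the entering weights. By Lemma 2, the final blocks in (5) and (6) are jointly standard Gaussian. So are the initial blocks, by construction. By Lemmas 2 and 7, each of the three terms in (4) is an isotropic Gaussian of variance at most $\nu_{N+1}^2$. We bound these terms separately by the triangle inequality, so their mutual dependence does not matter.

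*Communication.* Since $\mathbb E\|v_i\|\le\nu_i\sqrt r$, the downlink costs at most $3.5r$ expected bits. By (6),

$$\mathbb E\|\Delta_i\|\le\frac2m\,\mathbb E\Big(\sum_{j\text{ alive}}\|S\phi_{ij}\|^2\Big)^{1/2}\le\frac{2\sqrt2}{\sqrt m},$$

so the uplink costs at most $(3+\sqrt2)r$. The total over all stages is at most $8\sum_\tau r_\tau\le Q$.

*Error.* Identity (6) gives

$$\mathbb E\|e_\tau\|_{\mathcal T}\le\mathbb E\|e_\tau\|\le\frac{2\,\mathbb E\|Z\|_F}{Nm}\le\frac C{\sqrt{Nm}}. \tag{7}$$

In (5), the summation map has norm at most $\sqrt N$. By (F1),

$$\mathbb E\|e_\tau\|_{\mathcal T}\le\frac{2\omega}{\sqrt N\,m}. \tag{8}$$

For a third bound, take $A$ from Lemma 8 and write $Z\delta=A(SZ\delta)+(Z-ASZ)\delta$. By (4), (6) and (F1), the conditional expectation of $\|Z\delta\|_{\mathcal T}$ is at most

$$\omega\Big(3\nu_{N+1}\|A\|+\frac2m\|Z-ASZ\|\Big),$$

where the first term is absent if $r=0$. For $r\ge1$ we have $\nu_{N+1}^2\le4m^{-2}(1+Nm/(r+1))$. Averaging over $S$ and then over the entering weights yields

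$$\mathbb E\|e_\tau\|_{\mathcal T}\le C\omega\Big(\frac1{Nm}+\frac1{\sqrt{Nm(r+1)}}\Big). \tag{9}$$

Since $m_\tau(r_\tau+1)\ge2^{\tau/2}m_0Q/30$, each of (7)–(9) sums geometrically over the stages. Therefore

$$\mathbb E\|e\|_{\mathcal T}\le\frac C{\sqrt{Nm_0}}\min\Big\{1,\ \frac\omega{\sqrt{m_0}},\ \frac\omega{\sqrt{Nm_0}}+\frac\omega{\sqrt Q}\Big\}.$$

If $Q\le m_0$, then $k\le2m_0$ and the second entry is at most $C\omega/\sqrt k$. Otherwise $k\le\min\{Nm_0,2Q\}$ and the third entry is. ∎

**Proof of Corollary 4.** Let $\mathcal T=\{D\Psi(x)u:\|x\|,\|u\|\le1\}$. By (2), $\sup_{\mathcal X}\|b\|=\|e\|_{\mathcal T}$. Assumption 2 gives

$$\|D\Psi(x)u-D\Psi(x')u'\|^2\le2\|x-x'\|^2+2\|u-u'\|^2.$$

The Sudakov–Fernique inequality, comparing with the process $\sqrt2(\langle G,x\rangle+\langle G',u\rangle)$, yields $\omega(\mathcal T)\le\sqrt{8d}$. Theorem 3 now gives the first claim.

For the hard cap, run SCoRS with budget $m=m_0/12$ on the features $(\phi,1)/\sqrt2$. This changes the bias bound by a constant factor. Fix a client, and let $W$ and $W'$ be its total weights on entering and leaving stage 0.

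Read the second block of its state along the added coordinate. This shows that stage $\tau$ changes the total weight by a variable of sub-Gaussian norm at most $C2^{-\tau}/m$. Hence $\mathbb EW'^2\le C$, and $W,W'\le2$ except with probability $Ce^{-cm}$.

At stage 0,

$$\|u_{ij}\|^2\le m^2\Big(2+\frac{2r\|S\phi_{ij}\|^2}{2r+m}\Big).$$

The variable $r\|S\phi_{ij}\|^2$ is stochastically dominated by $\chi_r^2$, and $\Pr(\chi_r^2>2r+3m)\le e^{-m}$. So all alive examples have $\|u_{ij}\|\le3m$, except with probability $2me^{-m}$.

We count the kept examples in two classes.

- On the events above, those with $w'_{ij}\|u_{ij}\|>1$ number at most $3mW'\le6m$.
- By (3), given the past, example $j$ is kept with $w'_{ij}\|u_{ij}\|\le1$ with probability at most $w_{ij}\|u_{ij}\|/2$. These bounds are fixed at the start of the stage. They sum to at most $3m$ when $W\le2$ and all $\|u_{ij}\|\le3m$. By Chernoff's bound, at most $6m$ such examples are then kept, except with probability $e^{-m}$.

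Thus $\Pr(|\mathcal M^i|>m_0)\le Ce^{-cm_0}$. Let every overflowing client empty its buffer at the end. By Cauchy–Schwarz, this changes $e$ by at most $Ce^{-cm_0}$ in expected norm. When $m_0\ge C\log(2N)$, that is at most $C/(Nm_0)\le C\varepsilon_*$. ∎

**Proof of Corollary 5.** Let $\mathcal T=\{D^2\Psi(x)[u,u']:\|x\|,\|u\|,\|u'\|\le1\}$. The same comparison gives $\omega(\mathcal T)\le\sqrt{27d}$. The vector to be bounded is $b(x)-b(x_*)$. Integrating along the segment from $x_*$ to $x$ bounds its norm by $\|e\|_{\mathcal T}\|x-x_*\|$. Take $\rho=\|e\|_{\mathcal T}/\mu$ and apply Theorem 3. ∎

### A.3 Proof of the Lower Bound

**Proof of Theorem 6.** Put $s=\lfloor d/2\rfloor$, and choose $d_0$ so that $c_0s\ge16$. In Steps 1–3 we assume $k=m_0+Q$.

*Step 1: the instance.* Let $n$ be the power of two in $[4m_0,8m_0)$. Let $K$ be the least power of two with $K\ge\max\{1,8k/(c_0s)\}$. Then

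$$K\le\max\{1,16k/(c_0s)\}\le k\le2^{d-s}. \tag{10}$$

Each client has $n$ examples, arranged deterministically into $K$ groups.

- If $K\le n$, the groups are disjoint and have size $q=n/K$. Put $\theta=1$.
- If $K>n$, each group has $q=1$ example, and each example lies in $K/n$ groups. Put $\theta=\sqrt{n/K}$.

In both cases $q\le c_0s$ and $q\theta^2=n/K$.

For each client $i$, group $\alpha$ and example $j$ in that group, draw $y_{ij\alpha}$ independently and uniformly from $\{\pm s^{-1/2}\}^s$. Define $\phi_{ij}\in(\mathbb R^s)^K$ to have $\alpha$-th block $\theta y_{ij\alpha}$ if $j$ lies in group $\alpha$, and zero otherwise. Then $\|\phi_{ij}\|=1$.

By (10) and a volume bound, the unit ball of $\mathbb R^{d-s}$ contains points $p_1,\dots,p_K$ at pairwise distance at least $1/2$. For $x=(x',x'')\in\mathbb R^{d-s}\times\mathbb R^s$, set

$$\Psi(x)=c_1\Big(\big(1-16\|x'-p_\alpha\|^2\big)_+^2\;x''\Big)_{\alpha\le K}.$$

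The scalar factors are positive on disjoint sets, and their gradients are bounded and Lipschitz with absolute constants. So Assumption 2 holds for a small absolute $c_1>0$.

At $x_\alpha=(p_\alpha,0)$, the last $s$ coordinates of $b(x_\alpha)$ are

$$\frac{c_1\theta}{N}\sum_i\xi_{i\alpha},\qquad \xi_{i\alpha}=\sum_{j\in\text{group }\alpha}\Big(w_{ij}-\frac1n\Big)y_{ij\alpha}. \tag{11}$$

*Step 2: the transcript reveals little about a typical group.* Let $\Pi$ consist of the shared randomness, the server's randomness and all client messages. It determines all server messages, and we may reveal it to everyone.

Each message depends only on the history and on its sender's data and private randomness. The likelihood of a transcript therefore factors over the clients. Consequently, the clients' pairs of data and private randomness remain independent given $\Pi$.

Let $X_{i\alpha}$ be the $s\times q$ matrix with columns $y_{ij\alpha}$. These matrices are independent, and the client messages are prefix-free with expected total length at most $NQ$. Measuring mutual information in bits,

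$$\sum_{i,\alpha}I(X_{i\alpha};\Pi)\le I\big((X_{i\alpha})_{i,\alpha};\Pi\big)\le NQ.$$

Given $\Pi$, draw an independent copy of all data and private randomness from their conditional law, and mark it with primes. Call $(i,\alpha)$ *good* if the matrix $[X_{i\alpha},X'_{i\alpha}]$ has least singular value at least $1/2$.

If the two halves were independent, (F3) would bound the probability of failure by $2^{-c_0s}$. The relative entropy of their joint law from the product law is $I(X_{i\alpha};X'_{i\alpha})\le I(X_{i\alpha};\Pi)$. Data processing, applied to the indicator of failure, gives

$$\Pr\big((i,\alpha)\text{ is not good}\big)\le\frac{I(X_{i\alpha};\Pi)+1}{c_0s}.$$

The average of this bound over $(i,\alpha)$ is at most $(Q/K+1)/(c_0s)\le1/4$.

*Step 3: the errors do not cancel.* Let $F_{i\alpha}$ be the fraction of group $\alpha$ that client $i$ discards. Every example lies in equally many groups, so the average of $\mathbb EF_{i\alpha}$ is at least $1-m_0/n\ge3/4$.

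Each discarded example has coefficient $-1/n$ in (11), whatever the other weights are. For a good pair, therefore,

$$\|\xi_{i\alpha}-\xi'_{i\alpha}\|\ge\frac{\sqrt{qF_{i\alpha}}}{2n}\ge\frac{\sqrt q}{2n}F_{i\alpha}.$$

Combining this with Step 2, the average of $\mathbb E\|\xi_{i\alpha}-\xi'_{i\alpha}\|$ over $(i,\alpha)$ is at least $\sqrt q/(4n)$.

Given $\Pi$, the differences $\xi_{i\alpha}-\xi'_{i\alpha}$ are symmetric and independent over $i$. The triangle inequality, (F4) and Cauchy–Schwarz give

$$\mathbb E\Big\|\sum_i\xi_{i\alpha}\Big\|\ge\frac12\,\mathbb E\Big\|\sum_i(\xi_{i\alpha}-\xi'_{i\alpha})\Big\|\ge\frac1{2\sqrt{2N}}\sum_i\mathbb E\|\xi_{i\alpha}-\xi'_{i\alpha}\|.$$

Substituting in (11) and using (10), we obtain

$$\frac1K\sum_\alpha\mathbb E\|b(x_\alpha)\|\ge\frac{c_1\theta\sqrt q}{8\sqrt2\,n\sqrt N}=\frac{c_1}{8\sqrt{2NnK}}\ge c\,\varepsilon_*.$$

Some fixed dataset and some fixed $\alpha$ attain at least this average.

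*Step 4: the case $k=Nm_0$.* Take the instance above for a single client with memory $Nm_0$ and no communication. It has $n\ge4N$ examples. Pad it with fewer than $N$ zero features so that it splits evenly among $N$ clients. This multiplies $f$ by a factor in $[4/5,1]$.

A single client can simulate any $N$-client protocol on the padded data and rescale the resulting weights. Steps 1–3 therefore give bias at least $c\sqrt{\min\{1,d/(Nm_0)\}/(Nm_0)}=c\,\varepsilon_*$, whatever the value of $Q$.

*Step 5: least squares.* If $k\le c\,d\min\{d,m_0\}$, then (10) gives $K\le\min\{d-s,n\}$, so the groups are disjoint. Let $p_\alpha$ be the $\alpha$-th coordinate vector of $\mathbb R^{d-s}$. Give example $j$ of group $\alpha$ the loss $\frac12\langle a_{ij},x\rangle^2$, where $a_{ij}=(p_\alpha,y_{ij\alpha})/\sqrt2$.

Both assumptions hold with $\phi=aa^\top$ and $\Psi(x)=xx^\top/2$. Identity (11) holds with $c_1=1/2$ and $\theta=1$, and Steps 2–4 are unchanged. ∎
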